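# The Exact Modulus of Continuity for Uniqueness in the Forced Wave Equation with a Monotone Boundary Condition

Claude

*Autonomous unpublished manuscript*

Brezis [3, Theorem 34] proved that the forced wave equation with boundary condition $-\partial u/\partial n\in\beta(u)$ has a finite energy solution for every everywhere defined maximal monotone graph $\beta$. We ask how far this theorem can be completed by uniqueness. In any smooth bounded domain of dimension $N\ge2$, uniqueness holds for all data and all nondecreasing $\beta$ with a given concave modulus of continuity $\omega$ if and only if $\int_0^1(r\omega(r))^{-1/2}dr=\infty$. When the integral converges, a suitable $\beta$ and a suitable $C^\infty$ force produce two $C^\infty$ solutions starting from rest.

Smoothness of $\beta$ does not suffice if $\beta$ grows quickly. For $\beta(r)=|r|^{p-1}r$ with $N\ge3$ and $p>(2N-1)/(2N-5)$, a suitable force in $L^1(0,T;L^2)$ produces two finite energy solutions, both satisfying the energy identity.

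## I. Statement of the results.

Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded domain with $C^\infty$ boundary $\Gamma$, and $T>0$. The function $\beta:\mathbb R\to\mathbb R$ is continuous and nondecreasing, $\beta(0)=0$, and $B(r)=\int_0^r\beta$. With $\Box=\partial_t^2-\Delta$, we consider

$$\Box u=f\ \text{ in }\Omega\times(0,T),\qquad-\frac{\partial u}{\partial n}=\beta(u)\ \text{ on }\Gamma\times(0,T),\qquad u(0)=u_0,\quad u_t(0)=v_0.\tag1$$

The data satisfy $u_0\in H^1(\Omega)$, $B(u_0)\in L^1(\Gamma)$, $v_0\in L^2(\Omega)$ and $f\in L^1(0,T;L^2(\Omega))$. As in [3], a *solution* is a function with $u\in L^\infty(0,T;H^1)$, $u_t\in L^\infty(0,T;L^2)$, $\beta(u)\in L^1(\Gamma\times(0,T))$, $u(0)=u_0$ and

$$\int_0^T\!\!\int_\Omega(\nabla u\cdot\nabla\zeta-u_t\zeta_t-f\zeta)+\int_0^T\!\!\int_\Gamma\beta(u)\zeta=\int_\Omega v_0\,\zeta(0)$$

for every $\zeta\in C(\overline\Omega\times[0,T])$ with $\zeta_t\in L^2(0,T;H^1)$ and $\zeta(T)=0$.

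A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which vanishes exactly at $0$. We say that $\beta$ has modulus $\omega$ if $|\beta(r)-\beta(r')|\le\omega(|r-r'|)$ for all $r,r'$.

**Theorem 1.** *Suppose that $\beta$ has a modulus $\omega$ with*

$$\int_0^1\frac{dr}{\sqrt{r\,\omega(r)}}=\infty.\tag2$$

*Then the solution of (1) is unique.*

**Theorem 2.** *Suppose that $\beta$ vanishes on $(-\infty,0]$ and is concave and positive on $(0,\infty)$. Suppose that its inverse near $0^+$ is smooth, with*

$$|(\beta^{-1})^{(m)}(\rho)|\le C_m\,\rho^{1-m}\qquad(m\ge0,\ 0<\rho<\rho_0).\tag3$$

*If $\int_0^1(r\beta(r))^{-1/2}dr<\infty$, there is $f\in C^\infty(\overline\Omega\times[0,T])$ for which (1), with $u_0=v_0=0$, has two solutions in $C^\infty(\overline\Omega\times[0,T])$. They differ on every time interval $(0,\varepsilon)$.*

**Corollary 3.** *For any $\Omega$ as above and any modulus $\omega$, the following are equivalent.*

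*(a) Condition (2) holds.*

*(b) Problem (1) has exactly one solution, for every nondecreasing $\beta$ with modulus $\omega$ and all data.*

*(c) For every such $\beta$ and every smooth $f$, problem (1) with $u_0=v_0=0$ has at most one $C^\infty$ solution.*

For example, take $\beta(r)=0$ for $r\le0$, $\beta(r)=r(\log\frac1r)^a$ for small $r>0$, and $\beta$ constant afterwards. Uniqueness holds for $0\le a\le2$ and fails for $a>2$. It also fails for $\beta(r)=(r^+)^\alpha$, $0<\alpha<1$.

**Theorem 4.** *Let $N\ge3$ and $\beta(r)=|r|^{p-1}r$ with $p>\frac{2N-1}{2N-5}$. There are $u_0\in C^\infty(\overline\Omega)$ and $f\in L^1(0,T;L^2(\Omega))$ for which (1), with $v_0=0$, has two solutions in $C([0,T];H^1)\cap C^1([0,T];L^2)$. Both are smooth outside one point of $\Gamma\times\{0\}$, and both satisfy*

$$\Big[\tfrac12\int_\Omega(u_t^2+|\nabla u|^2)+\int_\Gamma B(u)\Big]_0^t=\int_0^t\!\!\int_\Omega fu_t\qquad(0\le t\le T).$$

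This covers $p>5$ when $N=3$, and the cubic nonlinearity when $N\ge4$.

**Comments.** For Lipschitz $\beta$, uniqueness follows from linear trace estimates; see Lasiecka–Stahel [7] and, for the optimal estimates, Tataru [13]. Lebeau–Schatzman [8] proved uniqueness for the unilateral boundary condition in a half-space, using positivity of the flat boundary operator. Theorem 1 starts from their idea and measures the positivity lost through curvature. I know of no earlier uniqueness theorem under (2), nor of an example of non-uniqueness for (1) with continuous monotone $\beta$.

Non-uniqueness is known for finite dimensional impact problems [12], and for singular weak solutions of a semilinear wave equation on the circle [11]. Our examples borrow several ideas:

- The passage through infinitely many frequencies comes from counterexamples to unique continuation, such as [2].
- The force is defined from an unstable background, as in [14] and [1].
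- The model of Section III is a variant of Friedlander's [4], reached by Penrose's scaling [10].
- Section IV uses profiles with several phases, as in nonlinear geometric optics [6].

## II. A boundary estimate and the uniqueness theorem.

Let $y=\operatorname{dist}(x,\Gamma)$, and identify a collar of $\Gamma$ with $\Gamma\times[0,y_0]$. Fix a smooth function $\eta$ with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

For $\operatorname{Re}s>0$ and $g\in L^2(\Gamma)$, put $M(s)g=w|_\Gamma$, where

$$s^2w-\Delta w=0\ \text{ in }\Omega,\qquad\partial w/\partial n=g\ \text{ on }\Gamma.\tag4$$

Theorem 1 rests on the following estimate, which is uniform in $\operatorname{Im}s$.

**Lemma 1.** For $\gamma=\operatorname{Re}s\ge1$,

$$\big\|M(s)-(s^2-\Delta_\Gamma)^{-1/2}\big\|_{L^2(\Gamma)\to L^2(\Gamma)}\le C(\Omega)\,\gamma^{-2}.$$

**Proof of Lemma 1.** Let $e_k$ be a real orthonormal basis with $-\Delta_\Gamma e_k=\nu_k^2e_k$, $\nu_k\ge0$. Let $\mu_k^0$ be the square root of $s^2+\nu_k^2$ with positive real part.

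Write $s=\gamma+i\tau$ and $a=\operatorname{Re}\mu_k^0$. Then $a\operatorname{Im}\mu_k^0=\gamma\tau$ and $a^2-\gamma^2\tau^2/a^2=\gamma^2-\tau^2+\nu_k^2$. Hence $a\ge\gamma$ and $a|\mu_k^0|\ge\gamma|s|/2$. Moreover $a^2\ge\frac34\nu_k^2$ when $\nu_k\ge2|s|$.

Put $\mu_k=\mu_k^0$ if $|\mu_k^0|\ge|s|/\gamma$, and $\mu_k=|s|/\gamma$ otherwise. Then

$$|s|/\gamma\le|\mu_k|\le|s|+\nu_k,\qquad|\mu_k|\operatorname{Re}\mu_k\ge c\,\gamma(|s|+\nu_k).\tag5$$

For a modified index we have $\mu_k\ge|\mu_k^0|\ge\gamma|s|/(2|\mu_k^0|)\ge\gamma^2/2$. It is therefore enough to estimate $Y=M(s)-M_0$, where $M_0e_k=\mu_k^{-1}e_k$. This operator is bounded, and symmetric for the bilinear pairing $\langle g,g'\rangle=\int_\Gamma gg'$.

Let $w$ solve (4). Multiplying by $\bar s\bar w$ and taking real parts gives

$$\|\nabla w\|^2+|s|^2\|w\|^2\le\frac{|s|}\gamma\,|\langle M(s)g,\bar g\rangle|.\tag6$$

Given a finite sum $g'=\sum g_k'e_k$, set

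$$\ell=y_0\gamma/|s|,\qquad v_k(y)=\mu_k^{-1}e^{-\mu_ky}\eta(y/\ell),\qquad F_k=-v_k''+(s^2+\nu_k^2)v_k,$$

and $v=\sum g_k'v_ke_k$, $F=\sum g_k'F_ke_k$. By (4),

$$\int_\Omega(\nabla w\cdot\nabla v+s^2wv)=\langle M_0g,g'\rangle.$$

The same integral, computed with the product metric of the collar, equals $\langle M(s)g,g'\rangle+\iint wF\,d\Gamma\,dy$. The two metrics differ by $O(y)$, so

$$|\langle Yg,g'\rangle|\le C\big(\|\nabla w\|+|s|\|w\|\big)\big(\|y\nabla v\|+|s|\|yv\|+|s|^{-1}\|F\|\big).\tag7$$

Put $m_k=\min(1,|\mu_k|/\gamma^2)$ and $\ell_k=\min(\ell,1/\operatorname{Re}\mu_k)$. By (5), $\ell_k\le C\ell m_k$, and

$$\int y^2\big(|v_k'|^2+(|s|+\nu_k)^2|v_k|^2\big)dy\le C\frac{(|s|+\nu_k)^2}{|\mu_k|^2}\ell_k^3\le C\frac{\ell_k}{\gamma^2}\le\frac{Cm_k}{\gamma|s|}.$$

Since $\ell|\mu_k|\ge y_0$, with equality for the modified indices, we also have

$$|s|^{-2}\int|F_k|^2dy\le C|s|^{-2}\ell^{-1}e^{-\ell\operatorname{Re}\mu_k}\le\frac{Cm_k}{\gamma|s|}.$$

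Inserting these bounds and (6) in (7), we find

$$|\langle Yg,g'\rangle|^2\le C\gamma^{-2}\,|\langle M(s)g,\bar g\rangle|\sum_km_k|g_k'|^2.\tag8$$

For $j\ge0$, let $\Pi_j$ project onto the span of the $e_k$ with $2^{-j-1}<m_k\le2^{-j}$. Put $Y_{jl}=\gamma^2\|\Pi_lY\Pi_j\|$, so that $Y_{jl}=Y_{lj}$. As $\|M_0\Pi_j\|\le2^{j+1}\gamma^{-2}$, inequality (8) yields

$$Y_{jl}^2\le C2^{-l}(2^{j+1}+Y_{jj}).$$

Taking $l=j$ gives $Y_{jj}\le C$. It follows that $Y_{jl}\le C2^{(j-l)/2}$, and by symmetry $Y_{jl}\le C2^{-|j-l|/2}$. Schur's test now gives $\|Y\|\le C\gamma^{-2}$. ∎

**Proof of Theorem 1.** Let $u,\tilde u$ be solutions. Put $w=u-\tilde u$, $h=w|_\Gamma$ and $g=\beta(u)-\beta(\tilde u)$. Then $gh\ge0$ and $|g|\le\omega(|h|)\le C(1+|h|)$, so $g\in L^2(\Gamma\times(0,T))$. Extend $g$ by zero.

Weak solutions of the linear Neumann problem are unique, as one sees by testing with Neumann eigenfunctions. Consequently $h$ agrees on $(0,T)$ with the function whose Laplace transform is $-M(s)\hat g(s)$. To justify this, convolve in time with a mollifier supported in $(0,\varepsilon)$ and solve by Laplace transform. Then let $\varepsilon\to0$, using that $M(s)$ is bounded on $\operatorname{Re}s=\gamma$.

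The operator $(s^2-\Delta_\Gamma)^{-1/2}$ has nonnegative real part. Lemma 1 and Plancherel's formula thus give, for $\gamma\ge1$,

$$\int_0^T\!\!\int_\Gamma e^{-2\gamma t}gh\le\frac{C_1}{\gamma^2}I(\gamma),\qquad\text{where }I(\gamma)=\int_0^T\!\!\int_\Gamma e^{-2\gamma t}g^2.\tag9$$

If $\omega(r)/r$ is bounded, then $g^2\le Cgh$, and (9) gives $g=0$. Otherwise choose $r_k\downarrow0$, for large $k$, with $\omega(r_k)/r_k=4^k/(2C_1)$. Separating the cases $|h|\ge r_k$ and $|h|<r_k$, we get

$$g^2\le\frac{4^k}{2C_1}gh+\omega(r_k)|g|.$$

By (9) with $\gamma=2^k$ and the Cauchy–Schwarz inequality,

$$I(2^k)\le C\,4^kr_k\,I(2^{k+1})^{1/2}.$$

Suppose $g\ne0$. Take logarithms, multiply by $2^{-k}$ and sum. The terms containing $I$ telescope and $I$ is bounded above, so $\sum2^{-k}\log(1/r_k)<\infty$. But for large $k$

$$\int_{r_{k+1}}^{r_k}\frac{dr}{\sqrt{r\omega(r)}}\le C2^{-k}\log\frac1{r_{k+1}},$$

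which contradicts (2). Hence $g=0$, and $w=0$. ∎

## III. The wave equation near a point of positive curvature.

Fix $b\ge0$. For $g\in C_c^\infty(\Gamma\times\mathbb R)$ put $\mathcal Tg=w|_\Gamma$, where

$$\Box w=0,\qquad-\partial w/\partial n=bw+g,\qquad w=0\ \text{ for }t\ll0.\tag{10}$$

We use three classical facts. The solution $w$ is smooth. On a bounded time interval, each $C^l$ norm of $w$ is controlled by some $C^{l'}$ norm of $g$. Finally, $w$ vanishes outside the forward light cones with vertices in $\operatorname{supp}g$.

Our aim is to find $g\ge0$, $g\not\equiv0$, such that $\mathcal Tg>0$ wherever $g>0$. We first replace $\mathcal T$ by a model.

A point $x_0\in\Gamma$ farthest from the origin has positive principal curvatures. Take geodesic parallel coordinates $\varphi(x_1,z)$ on $\Gamma$, centred at $x_0$, with $z\in\mathbb R^{N-2}$ (absent if $N=2$). Thus $|\partial_1\varphi|=1$ and $\partial_1\varphi\perp\partial_z\varphi$, and we take the coordinate vectors orthonormal at $0$. We have $\partial_1^2\varphi=\kappa\nu$, where $\nu$ is the inner normal and $\kappa(0)>0$.

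After dilating space and time we may assume $\kappa(0)=2$. This multiplies $\beta$ by a positive constant. The constant does not affect the hypotheses of Theorem 2, and in Theorem 4 it is removed by rescaling $u$.

On $\Gamma\times\mathbb R$ we use the coordinates $X=(t,\sigma,z)$, where $\sigma=(t-x_1)/2$. In the collar we use $(X,y)$. Put

$$D_dX=(dt,\,d^3\sigma,\,d^2z),\qquad\mathcal Q=[-1,1]^N.$$

Let $o\in\mathbb R^N$ be near $0$, and let $e=\partial_1\varphi$ at the corresponding point. Give the increments of $x_1,z,y$ the weights $1,2,2$. By Taylor's formula, the increment of $\varphi+y\nu$ has components

$$x_\parallel=x_1-\tfrac16\kappa^2x_1^3-\kappa x_1y+O_4,\qquad x_\perp=z\cdot\partial_z\varphi+(y+\tfrac12\kappa x_1^2)\nu+O_3$$

along $e$ and $e^\perp$. Here $O_m$ denotes terms of weight at least $m$.

Let $t'$ be the increment of time, and introduce the affine coordinates

$$S=\frac{t'+x_\parallel}{2d},\qquad\Sigma=\frac{t'-x_\parallel}{2d^3},\qquad(Z,Y)=\frac{x_\perp}{d^2}.$$

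In $e^\perp$ we use the basis obtained by orthonormalizing $\partial_z\varphi,\nu$. Then $d^4\Box=\partial_S\partial_\Sigma-\Delta_{Z,Y}$.

Let $\Phi_{o,d}(X,y)$ be the affine coordinates of the point $(o+D_dX,d^2y)$. As $(o,d)\to0$, this map converges in $C^\infty_{\rm loc}$ to the diffeomorphism

$$\Phi_0(X,y)=(t,\ \sigma+ty+t^3/3,\ z,\ y+t^2).$$

Hence $d^4\Box$, written in the variables $(X,y)$, is an operator $\Box_{o,d}$ whose coefficients converge in $C^\infty_{\rm loc}$ to those of

$$\Box_0=\partial_t\partial_\sigma-y\,\partial_\sigma^2-\Delta_z-\partial_y^2.$$

Let $k=(\tau,\xi,\zeta)$, with $\xi\ne0$ and $\zeta$ real, and $\operatorname{Im}\tau=-\gamma<0$. Put

$$E=\tau\xi-|\zeta|^2,\qquad a(k)=E|\xi|^{-4/3},\qquad F(k,y)=|\xi|^{-2/3}\,\frac{\operatorname{Ai}(|\xi|^{2/3}y-a(k))}{\operatorname{Ai}'(-a(k))}.$$

The zeros of $\operatorname{Ai}'$ are real, so $F$ is holomorphic in $\tau$. It is the decaying solution of $F''=(\xi^2y-E)F$ with $F'(0)=1$. For $g\in C_c^\infty(\mathbb R^N)$ define

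$$W(X,y)=(2\pi)^{-N}\int_{\operatorname{Im}\tau=-\gamma}e^{ik\cdot X}F(k,y)\,\hat g(k)\,dk,\qquad\mathcal T_0g=W|_{y=0}.\tag{11}$$

The operator $\mathcal T_0$ commutes with translations, and $\mathcal T_0(g\circ D_d)=d^{-2}(\mathcal T_0g)\circ D_d$.

**Lemma 2.** We have

$$\sup_{y\ge0}|F(k,y)|\le C|\xi|^{-2/3}|\tau|/\gamma.\tag{12}$$

The function $W$ is smooth and independent of $\gamma$. It solves $\Box_0W=0$ with $W_y|_{y=0}=g$, and it vanishes for $t<t_0$ if $g$ does.

If $\operatorname{supp}g\subset\mathcal Q$, each $C^l$ norm of $W$ on a compact set is controlled by some $C^{l'}$ norm of $g$. In that case $W=0$ where $S+\Sigma<-7/3$, in the coordinates $\Phi_0$.

**Proof of Lemma 2.** Put $\mathcal E=\int_0^\infty(|F'|^2+\xi^2y|F|^2)dy$. The equation gives $\mathcal E-E\|F\|^2=-\overline{F(k,0)}$. Its imaginary and real parts show that

$$\gamma|\xi|\,\|F\|^2\le|F(k,0)|,\qquad\mathcal E+|\zeta|^2\|F\|^2\le2|F(k,0)|\,|\tau|/\gamma.\tag{13}$$

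By scaling from $|\xi|=1$, we have $\sup|F|^2\le C|\xi|^{-2/3}\mathcal E$. This proves (12).

By the equation, each $y$-derivative of $F$ is bounded, locally in $y$, by $1+|\xi|^{-2/3}$ times a polynomial in $|k|$. This gives smoothness and the norm bounds. Cauchy's theorem gives independence of $\gamma$, and letting $\gamma\to\infty$ gives the assertion about $t<t_0$.

Now let $g$ be real and supported in $\mathcal Q$. We know that $W=0$ for $S<-1$, and we show that $W=0$ for $\Sigma<-4/3$. By (13) and Plancherel's formula, $e^{-\gamma t}(W_\sigma,\nabla_zW,W_y)$ is square integrable for every $\gamma>0$. Note that $\partial_\Sigma=\partial_\sigma$ and $\partial_Y=\partial_y-t\partial_\sigma$. In $\{Y>S^2\}$ we have

$$\partial_S\big(\tfrac12W_\Sigma^2\big)+\partial_\Sigma\big(\tfrac12|\nabla_{Z,Y}W|^2\big)-\operatorname{div}_{Z,Y}\big(W_\Sigma\nabla_{Z,Y}W\big)=0.$$

Integrate against $e^{-2S}\rho(\Sigma)$, where $\rho\ge0$ is smooth, nonincreasing, positive exactly for $\Sigma<-4/3$, and constant near $-\infty$. The boundary integrand is a multiple of $\rho\,W_\sigma g$, which is zero. We obtain

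$$\int e^{-2S}\big(\rho W_\Sigma^2-\tfrac12\rho'|\nabla_{Z,Y}W|^2\big)=0.$$

So $W_\sigma=0$ for $\Sigma<-4/3$. By the Riemann–Lebesgue lemma $W\to0$ as $\sigma\to-\infty$, so $W=0$ there. ∎

**Lemma 3.** There is an integer $K=K(N)$ with the following property. Write $g^\flat(X)=g(o+D_dX)$. If $(o,d)$ is small and $\operatorname{supp}g^\flat\subset\mathcal Q$, then

$$\|(\mathcal T_0g)^\flat\|_{C^2(\mathcal Q)}\le Cd^2\|g^\flat\|_{C^K},\qquad\|(\mathcal Tg-\mathcal T_0g)^\flat\|_{C^2(\mathcal Q)}\le\varepsilon(o,d)\,d^2\|g^\flat\|_{C^K},$$

where $\varepsilon(o,d)\to0$ as $(o,d)\to0$.

**Proof of Lemma 3.** The first bound follows from Lemma 2. For the second, let $W$ be given by (11) with datum $g^\flat$, let $w$ solve (10), and put

$$R=d^{-2}e^{-bd^2y}\,w(o+D_dX,d^2y)-W,\qquad\Box'=e^{-bd^2y}\,\Box_{o,d}\,e^{bd^2y}.$$

Then $\Box'R=(\Box_0-\Box')W$, and $R_y=0$ on $y=0$.

We work in the part $\mathcal K$ of $\{y\ge0\}$ which corresponds, under the local diffeomorphism $\Phi_{o,d}$, to the truncated light cone

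$$-3\le S+\Sigma\le10+N-|(S-\Sigma,Z,Y)|.$$

For small $(o,d)$, the set $\mathcal K$ lies in a fixed compact set. It contains a fixed neighbourhood of $\mathcal Q\times\{0\}$ in $\{y\ge0\}$. By Lemma 2 and finite propagation for (10), $R$ vanishes near the base of $\mathcal K$.

Apply the energy method (see [5, §24.1]) with the multiplier $(\partial_t+\partial_\sigma)R$. The metric of $\Box_0$ is $-4\,dt\,d\sigma-4y\,dt^2+|dz|^2+dy^2$. Hence $\partial_t+\partial_\sigma$ is uniformly timelike for $\Box'$ on $\mathcal K$. It is tangent to $y=0$, where $R_y=0$, so there is no flux through that face. The flux through the cone has the favourable sign. Gronwall's lemma gives $\|R\|_{H^1(\mathcal K)}\le C\|\Box'R\|_{L^2(\mathcal K)}$.

Derivatives in $X$ preserve the boundary condition. Their commutators with $\Box'$ contain at most one $y$-derivative, because the coefficient of $\partial_y^2$ is $-1$. The same argument therefore estimates all $X$-derivatives of $R$, and the equation supplies the remaining derivatives. Thus

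$$\|R\|_{H^{N+3}(\mathcal K)}\le C\|(\Box_0-\Box')W\|_{H^{N+2}(\mathcal K)}$$

uniformly in $(o,d)$. Sobolev's inequality and Lemma 2 finish the proof. ∎

## IV. Amplification by nonnegative boundary sources.

Let $-a_j$ be the zeros of $\operatorname{Ai}'$, and put $\lambda_j=a_j^{3/2}$. The real poles of $F$ are the frequencies of the whispering gallery waves. They form the null set

$$\mathcal C=\bigcup_j\pm\lambda_j\mathcal S,\qquad\text{where }\mathcal S=\{k\in\mathbb R^N:\ \xi>0,\ a(k)=1\}.$$

Note that $D_2\mathcal S=\mathcal S$. Put

$$v(k)=\frac{\nabla a(k)}{\partial_\tau a(k)}=\Big(1,\ \frac{|\zeta|^2}{\xi^2}-\frac{a(k)}{3|\xi|^{2/3}},\ -\frac{2\zeta}\xi\Big),\qquad\varrho(k)=\frac\xi E,\qquad I_v\phi(X)=\int_0^\infty\phi(X-rv)\,dr.$$

For real $\lambda\ne0$ we have $v(\lambda k)=v(k)$ and $\varrho(\lambda k)=\varrho(k)/\lambda$. Also, $v$ maps $\mathcal S$ diffeomorphically onto an open subset of $\{1\}\times\mathbb R^{N-1}$.

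**Lemma 4.** Let $k\in\mathbb R^N$ with $\xi\ne0$, let $\phi\in C_c^\infty(\mathbb R^N)$ and $L\ge1$. Define $A_L$ by

$$\mathcal T_0\big[L^{-1}\phi(X/L)e^{ik\cdot X}\big]=A_L(X/L)\,e^{ik\cdot X}.$$

Then, with $C$ depending only on a compact set containing $\operatorname{supp}\phi$,

$$|A_L(X)|\le C(1+t^+)(1+|k|)\,|\xi|^{-2/3}\|\phi\|_{C^{N+4}}.\tag{14}$$

For $k=0$ the same bound holds with $L^{-1/3}$ in place of $|\xi|^{-2/3}$.

As $L\to\infty$, $A_L$ converges in the norm $\sup(1+t^+)^{-2}|\cdot|$. The limit is $i\varrho(k)I_{v(k)}\phi$ if $k\in\mathcal C$, and $0$ otherwise.

**Proof of Lemma 4.** Write $\theta=(\theta_0,\theta_1,\dots)$. For $0<\gamma\le1$,

$$A_L(X)=(2\pi)^{-N}\int_{\operatorname{Im}\theta_0=-\gamma}e^{i\theta\cdot X}\,L^{-1}F(k+\theta/L,0)\,\hat\phi(\theta)\,d\theta.$$

By (12),

$$L^{-1}|F(k+\theta/L,0)|\le C\gamma^{-1}|\tau+\theta_0/L|\,|\xi+\theta_1/L|^{-2/3}.$$

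Consider the integral of $|\xi+\theta_1/L|^{-2/3}(1+|\theta_1|)^{-3}$. Over $|\theta_1|\le L|\xi|/2$ it is at most $C|\xi|^{-2/3}$. Over the complement it is at most $C|\xi|^{-2/3}(1+L|\xi|)^{-2}$. The choice $\gamma=1/(1+t^+)$ now gives (14). For $k=0$ the bound is read off directly.

Now take $\gamma=1$. The function $\operatorname{Ai}(-a)/\operatorname{Ai}'(-a)$ has a simple pole at $a_j$, with residue $1/a_j$. So $L^{-1}F(k+\theta/L,0)$ tends to $\varrho(k)/(v(k)\cdot\theta)$ if $k\in\mathcal C$, and to $0$ otherwise. The transform of $I_v\phi$ is $\hat\phi/(iv\cdot\theta)$.

Dominated convergence on $|\theta_1|\le L|\xi|/2$, together with the bound on the complement, gives uniform convergence on each half-space $t\le t_0$. Estimate (14) handles large $t$. ∎

We must avoid unwanted resonances. Call $(\bar k,\bar k')\in\mathcal S^2$ a *good pair* if, for integers $l,l'$ and some $c>0$,

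$$\begin{aligned}&\lambda_j(l\bar k+l'\bar k')\notin\mathcal C&&\text{for all }j\text{ and }ll'\ne0,\\&|l\bar\xi+l'\bar\xi'|\ge c\,(|l|+|l'|)^{-2}&&\text{for }(l,l')\ne(0,0).\end{aligned}\tag{15}$$

Almost every pair is good. For the first condition, note that the tangent plane to $\mathcal S$ at $\bar k$ is $v(\bar k)^\perp$. Hence $(\bar k,\bar k')\mapsto l\bar k+l'\bar k'$ is a submersion off the diagonal, and it pulls null sets back to null sets. The second condition holds for almost every ratio $\bar\xi/\bar\xi'$.

For pure harmonics we use the expansion [9, §9.9]

$$\lambda_j=\tau_j-\frac7{32\,\tau_j}+O(j^{-3}),\qquad\tau_j=\frac{3\pi}8(4j-3).$$

It implies that, for each fixed integer $l\ge2$,

$$l\lambda_j\notin\{\lambda_1,\lambda_2,\dots\}\quad\text{for all large }j.\tag{16}$$

Indeed, suppose $l\lambda_j=\lambda_{j'}$ with $j$ large. Then $l\tau_j-\tau_{j'}$ is small and lies in $\frac{3\pi}8\mathbb Z$, so it vanishes. The next term gives $(l-1/l)/\tau_j=O(j^{-3})$, which is false.

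Call a smooth function $\phi\ge0$ *tame* if, locally, $|\partial^\alpha\phi|\le C_{\alpha,\varepsilon}\phi^{1-\varepsilon}$ for all $\alpha$ and all $\varepsilon\in(0,1)$. An example is $e^{-1/\phi_0}$ with $\phi_0\ge0$ smooth. Tameness is preserved by sums, products, smooth substitutions and multiplication by smooth positive functions.

The next lemma shows that a nonnegative source, acting only where the total wave is positive, can emit a wave much larger than the incident one.

**Lemma 5.** Let $(\bar k,\bar k')$ be a good pair, let $\chi\in C_c^\infty(\mathbb R^N)$ be tame, and let $G\ge1$. Put $k=\lambda_j\bar k$, $k'=\lambda_j\bar k'$ and $v'=v(\bar k')$. For $j\ge j_0$ and $L\ge L_0(j)$ there is a tame $g$, supported in $L\operatorname{supp}\chi$, such that

$$\cos(k\cdot X)+\mathcal T_0g>\tfrac34\quad\text{on }\operatorname{supp}g,\tag{17}$$

$$\big|\mathcal T_0g-G\,(I_{v'}\chi)(X/L)\cos(k'\cdot X)\big|\le3(1+t^+/L)^2\quad\text{on }\mathbb R^N.\tag{18}$$

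**Proof of Lemma 5.** Choose even, tame, $2\pi$-periodic functions $P,Q$ of mean one, with Fourier coefficients $P_l,Q_l$. Modulo $2\pi$, let $P$ be supported in $[-\frac12,\frac12]$ and $Q$ in $[-\varepsilon_0,\varepsilon_0]$. Here $\varepsilon_0\le1$ and $\varepsilon_0G\sup I_{v'}\chi\le\frac1{16}$. In particular $Q_1>0$.

With $v=v(k)$, $\varrho=\varrho(k)$ and $\varrho'=\varrho(k')$, set

$$\alpha=\frac G{2\varrho'Q_1},\qquad\psi=2\alpha\varrho P_1\,I_v\chi,$$

$$g(X)=\frac\alpha L\,\chi(X/L)\,P\big(k\cdot X+\psi(X/L)\big)\,Q\big(k'\cdot X-\tfrac\pi2\big).$$

The numbers $\alpha\varrho$ and $\alpha\varrho'$ do not depend on $j$.

Expand $P$ and $Q$. The frequency $lk+l'k'$ has amplitude $\alpha P_lQ_{l'}(-i)^{l'}\chi e^{il\psi}$, whose $C^{N+4}$ norm decreases rapidly in $(l,l')$. By (14) and (15), we may pass to the limit $L\to\infty$ term by term in Lemma 4. The limits are as follows.

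- The term $(0,0)$ and the terms with $ll'\ne0$ give $0$.
- The terms $(0,\pm1)$ each give $\frac G2I_{v'}\chi$.
- The term $(1,0)$ gives $i\alpha\varrho P_1I_v(\chi e^{i\psi})=\frac12(e^{i\psi}-1)$, because $v\cdot\nabla\psi=2\alpha\varrho P_1\chi$. The term $(-1,0)$ gives the conjugate.
- By (16), the terms $(l,0)$ and $(0,l)$ with $2\le|l|\le l_0$ give $0$ once $j$ is large.
- The remaining limits have total size at most $C\sum_{|l|>l_0}(|P_l|+|Q_l|)$, with $C$ independent of $j$.

Given $\varepsilon>0$, choose $l_0$, then $j$, then $L$ large. We get

$$\mathcal T_0g=\cos\big(k\cdot X+\psi(X/L)\big)-\cos(k\cdot X)+G\,(I_{v'}\chi)(X/L)\cos(k'\cdot X)+R,$$

with $|R|\le\varepsilon(1+t^+/L)^2$. For $\varepsilon\le1$ this proves (18).

On $\operatorname{supp}g$ the first term is at least $\cos\frac12>\frac78$, and the third has absolute value at most $\frac1{16}$. For small $\varepsilon$ we also have $|R|\le\frac1{16}$ there. This proves (17). ∎

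We now chain infinitely many such sources, accumulating at $t=0$.

**Theorem 5.** *There exist a number $A\ge4$, a vector $X_*\in\mathbb R^N$ with time coordinate $t_*>0$, and functions $g^m,\vartheta^m\in C_c^\infty(\{0<t<t_*\})$, $m=1,2$, with the following properties. Each $g^m$ is tame and nonzero, $0\le\vartheta^m\le1$, and $\vartheta^m=1$ on $\operatorname{supp}g^m$.*

*Let $(\delta_c)_{c\ge1}$ be any positive sequence with*

$$m_c:=\delta_c/\delta_{c+1}\in\{1,2\},\qquad\sum\delta_c<\infty,\qquad c^{-1}\log\delta_c\to0.\tag{19}$$

*Put*

$$o_c=\sum_{c'>c}D_{\delta_{c'}}X_*,\qquad\Theta_cX=o_c+D_{\delta_c}X,\qquad g_c=A^{-c}\delta_c^{-2}\,g^{m_c}\circ\Theta_c^{-1}.$$

*If $c_0$ is large, $g=\sum_{c\ge c_0}g_c$ is smooth, and for $c\ge c_0$ the function $h=\mathcal Tg$ satisfies*

$$A^c\,h\circ\Theta_c\ge1,\qquad|\partial^\alpha(A^c\,h\circ\Theta_c)|\le C\quad(|\alpha|\le2)\qquad\text{on }\operatorname{supp}\vartheta^{m_c}.\tag{20}$$

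**Proof of Theorem 5.**

*Frequencies.* Choose $\bar k_1,\dots,\bar k_N\in\mathcal S$ such that the vectors $v_q=v(\bar k_q)$ form a basis. We also require that the pairs $(\bar k_{q-1},\bar k_q)$, $2\le q\le N$, and $(D_m\bar k_N,\bar k_1)$, $m=1,2$, be good. This is possible because the first condition holds on a nonempty open set and the others hold almost everywhere.

*Supports.* Let $O_1$ be an open ball with closure in $\{t>0\}$. Put $O_{q+1}=O_q+J_qv_q$, where the $J_q$ are bounded open intervals. Place each $J_q$ so far to the right that all of $O_{q+1}$ is later in time than all of $O_q$. If the intervals are long enough, $O_{N+1}$ contains a set of the form

$$K_{N+1}=X_0+\big(\{0\}\cup\overline{O_1}\cup D_2\overline{O_1}\big).$$

For $q=N,\dots,1$ in turn, choose a tame $\chi_q\in C_c^\infty(O_q)$ with

$$I_{v_q}\chi_q=1\quad\text{on }K_{q+1},\tag{21}$$

and then a compact neighbourhood $K_q\subset O_q$ of its support. To obtain (21), start from a tame $\tilde\chi\in C_c^\infty(O_q)$ for which $H(X)=\int_{\mathbb R}\tilde\chi(X-rv_q)\,dr$ is positive on $K_{q+1}$. Divide $\tilde\chi$ by a smooth positive function of $H$ which equals $H$ when $H\ge\min_{K_{q+1}}H$.

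*Sources.* Let $G$ be a large number, specified below in terms of the choices already made. Apply Lemma 5 to $\chi_q$ and the pair $(\bar k_{q-1},\bar k_q)$, where $\bar k_0=D_m\bar k_N$. Use the same $j$ and $L$ in all these cases, put $k_q=\lambda_j\bar k_q$, and take $L$ with $Lk_N\cdot X_0\in2\pi\mathbb Z$.

Call the resulting functions $g^{m,q}$. They are nonzero by (18) and (21), for large $G$ and $L$. Let $\vartheta^{m,q}$ be a cutoff equal to $1$ on $\operatorname{supp}g^{m,q}$, supported in the part of $LK_q$ where the inequality (17) holds. Set

$$A=G^N,\qquad X_*=LX_0,\qquad g^m=\sum_qG^qg^{m,q},\qquad\vartheta^m=\sum_q\vartheta^{m,q}.$$

By (19),

$$\|g_c\|_{C^l}\le C_l\,2^{-c}\quad\text{for every }l,\tag{22}$$

so $g$ is smooth.

*The estimate in the model.* The function $g$ is a sum of blocks indexed by $(c,q)$, with weights $G^{q-Nc}$. The blocks occupy disjoint time intervals. Each has an immediate predecessor in time, whose weight is $G$ times smaller.

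Fix a block $(c,q)$, call its weight $\varpi$, and take a point of $\Theta_c(\operatorname{supp}\vartheta^{m_c,q})$. Later blocks contribute nothing to $\mathcal T_0g$ or $\mathcal Tg$ near this point. The $n$-th predecessor has an index $c'$ with $c\le c'\le c+n$, and

$$\delta_c+\dots+\delta_{c'}\le2^{n+1}\delta_{c'}.\tag{23}$$

In the chart $\Theta_{c'}$, our point therefore satisfies $1+t^+/L\le C2^n$, with $C$ depending only on $X_0$.

By (18) and (21), the first predecessor contributes $\varpi\big(\cos(k_{q-1}\cdot X)+O(1/G)\big)$, where $X$ is the coordinate in the chart $\Theta_c$. For $q=1$ this uses the identity $\Theta_{c+1}^{-1}\Theta_cX=LX_0+D_{m_c}X$ and the choice of $L$. Applying (17) to the block itself and (18) to the other predecessors, we find

$$\varpi^{-1}\mathcal T_0g\ge\frac34-\frac{C_2}G-C_2\sum_{n\ge2}4^nG^{1-n}.$$

Here $C_2$ does not depend on $G,j,L$ or $(\delta_c)$. We fix $G\ge2^{3K+3}$ so large that the right side is at least $\frac12$.

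*The estimate in $\Omega$.* Apply Lemma 3 separately to each $n$-th predecessor, $n\ge0$. Take $o=o_c$ and $d=C(\delta_c+\dots+\delta_{c'})$, with $C\ge1$ so large that $o+D_d\mathcal Q$ contains the supports of the cutoffs of both blocks. Then $(o,d)\to0$ as $c\to\infty$, uniformly in $n$.

By (23), the quantity $d^2\|\cdot^\flat\|_{C^K}$ for this predecessor is at most $C\varpi G^{-n}2^{(3K+2)n}\le C\varpi2^{-n}$. Summing over $n$ gives the upper bounds in (20). It also gives $|\mathcal Tg-\mathcal T_0g|\le\varpi/4$ at our point, if $c_0$ is large. Hence $h\ge\varpi/4\ge A^{-c}$. ∎

**Remark.** Let $t_c$ be the time coordinate of $o_c$. Then $t_c\downarrow0$, and $g_c$ is supported in $t_c<t<t_{c-1}$. We take $c_0$ so large that $t_{c_0-1}<T$. By (22) and the linear estimates for (10),

$$|h|\le C_3\,2^{-c}\ \text{ for }t\le t_{c-1},\qquad|h|\le C_3\,2^{-c_0}\ \text{ for }t\le T,\tag{24}$$

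with $C_3$ independent of $c$ and $c_0$.

## V. Non-uniqueness for the nonlinear problem.

Let $w$ solve (10), with $g$ from Theorem 5. It is smooth and vanishes for $t\le0$, but it does not vanish identically on any interval $(0,\varepsilon)$. We shall construct $u$ such that both $u$ and $u+w$ satisfy the nonlinear boundary condition. They then solve (1) with the same data and $f=\Box u$.

**Proof of Theorem 2.** Take $b=0$. Put

$$C_0=\max_m\sup g^m,\qquad\varepsilon_c=\big(C_0A^{-c}/\beta(A^{-c})\big)^{1/2}.$$

By concavity, $\varepsilon_c$ is nonincreasing. Since $\int_0^1(r\beta(r))^{-1/2}dr<\infty$, it is summable.

Let $\varepsilon_c'$ be the least integer power of $2$ not smaller than $\varepsilon_c+c^{-2}$. Define $\delta_1=\varepsilon_1'$ and $\delta_{c+1}=\max(\delta_c/2,\varepsilon_{c+1}')$. Then (19) holds and $\delta_c\ge\varepsilon_c$. Thus $g_c\le\beta(A^{-c})$, and by (20), for large $c_0$,

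$$\beta^{-1}(g_c)\le A^{-c}\le h\quad\text{on }\operatorname{supp}g_c.\tag{25}$$

Here we set $\beta^{-1}(0)=0$.

By (3) and tameness, every derivative of $\beta^{-1}(g_c)\circ\Theta_c$ is bounded by $CA^{-c}\delta_c^{-2}(g^{m_c})^{1/2}$ where $g^{m_c}>0$. A tame function is flat at its zeros, so $\beta^{-1}(g_c)$ is smooth. By (19), the series $\beta^{-1}(g)=\sum\beta^{-1}(g_c)$ converges in $C^\infty$.

Let $\eta_1\ge0$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[t_*,\infty)$. Put

$$H(t)=C_3\sum_{c\ge c_0}2^{-c}\,\eta_1\Big(\frac{t-t_{c+1}}{\delta_{c+1}}\Big),\qquad\vartheta=\sum_{c\ge c_0}\vartheta^{m_c}\circ\Theta_c^{-1}.$$

By (24), $H\ge|h|$ for $t\le T$. Each derivative of $H$ is $O((2/3)^c)$ on $[t_c,t_{c-1}]$. Hence $H$ and $\vartheta H$ are smooth, and they vanish for $t\le0$. Define the smooth function

$$U=-h+\beta^{-1}(g)-(1-\vartheta)H.$$

We have $U\le0$ everywhere. Where $g>0$ this follows from (25). Where $g=0$ and $\vartheta>0$ it follows from $h>0$. Where $\vartheta=0$ it follows from $H\ge|h|$.

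Moreover $U+h=\beta^{-1}(g)$ where $g>0$, and $U+h\le0$ elsewhere. Therefore

$$\beta(U)=0,\qquad\beta(U+h)=g.$$

Put $u=\eta(y/y_0)U$. Then $-\partial u/\partial n=0=\beta(u)$ and $-\partial(u+w)/\partial n=g=\beta(u+w)$ on $\Gamma$. Both functions are smooth and vanish for $t\le0$. ∎

**Proof of Corollary 3.** Theorem 1 and [3, Theorem 34] show that (a) implies (b). Clearly (b) implies (c).

Suppose that (a) fails. On some interval $[0,2\rho_0]$ the inverse $\omega^{-1}$ is defined, convex, increasing and $O(\rho)$. Take $\phi\in C_c^\infty(1,2)$, nonnegative and of integral one, and put

$$J(\rho)=\int\omega^{-1}(\rho v)\,\phi(v)\,dv\qquad(0\le\rho\le\rho_0).$$

Then $J$ is convex and increasing, and $\omega^{-1}(\rho)\le J(\rho)\le\omega^{-1}(2\rho)$. Changing variables so that the derivatives fall on $\phi$, we get $|J^{(m)}(\rho)|\le C_m\rho^{1-m}$.

Let $\beta=J^{-1}$ on $[0,J(\rho_0)]$, extended by constants on both sides. Then $\beta$ is concave on $[0,\infty)$ and $\beta\le\omega$ there, so $\beta$ has modulus $\omega$. Also $\beta\ge\omega/2$ near $0^+$. Theorem 2 applies, and (c) fails. ∎

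**Proof of Theorem 4.** Take $b=p$ and $\delta_c=2^{-\lfloor\sqrt c\rfloor}$. Then (19) holds, and $\sum\delta_c^\varepsilon<\infty$ for every $\varepsilon>0$. Put $a=2/(p-1)$. The hypothesis on $p$ says that $a<N-\frac52$.

Let $V=g/h$ on the supports of the $g_c$, and $V=0$ elsewhere. By (20), $V$ is nonnegative and smooth away from $(x_0,0)$. We have $-\partial w/\partial n=(p+V)h$.

Apply the implicit function theorem to $\int_0^1(\Psi+\theta r)^{p-1}d\theta=1$. It gives a smooth function $\Psi(r)$ near $r=0$ with

$$\Psi(0)=1,\qquad(\Psi(r)+r)^p-\Psi(r)^p=pr.$$

By (24), $h$ is small when $c_0$ is large. We may thus set

$$\Lambda=(1+V/p)^{1/(p-1)},\qquad U=\Lambda\,\Psi(h/\Lambda).$$

Both $U$ and $U+h$ are positive, and

$$(U+h)^p-U^p=p\Lambda^{p-1}h=-\partial w/\partial n.\tag{26}$$

Let $U_c$ and $U_c'$ be the parts of $U-\Psi(h)$ and $U^p-\Psi(h)^p$ supported in $\operatorname{supp}g_c$. Define

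$$u=\eta(y/y_0)\big(\Psi(h)+y\Psi(h)^p\big)+\sum_{c\ge c_0}u_c,\qquad u_c=\eta(y/\delta_c^2)\,(U_c+yU_c').$$

The first term is smooth. The supports of the $u_c$ lie in disjoint time intervals and shrink to $(x_0,0)$. On $\Gamma$ we have $u=U$ and $-\partial u/\partial n=U^p$. By (26), both $u$ and $u+w$ satisfy the boundary condition for $t>0$.

It remains to estimate $u_c$. Write $\delta=\delta_c$ and work in the chart $\Theta_c$. By (20), $V$ is comparable to $\delta^{-2}g^{m_c}$. By (20) and tameness, for $|\alpha|\le2$,

$$|\partial^\alpha V|\le C\delta^{-2}(g^{m_c})^{1-\varepsilon}\le C\delta^{-2\varepsilon}(1+V).$$

Hence $\Lambda$ and $\delta^2\Lambda^p$ have $C^2$ norms $O(\delta^{-a-4\varepsilon})$ on $\operatorname{supp}g^{m_c}$, while $h/\Lambda$ is bounded in $C^2$ there. It follows that $u_c(\Theta_cX,\delta^2y)$ has $C^2$ norm $O(\delta^{-a-4\varepsilon})$. Its support lies in a fixed compact set, on which the coefficients of $\Box_{o_c,\delta}$ are bounded. In the original variables, therefore,

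$$|\Box u_c|\le C\delta^{-4-a-4\varepsilon},\qquad|u_c|+|\nabla_{t,x}u_c|\le C\delta^{-3-a-4\varepsilon}.$$

The support of $u_c$ has duration $O(\delta)$, and each of its time sections has volume $O(\delta^{2N+1})$. Consequently

$$\|\Box u_c\|_{L^1(L^2)}+\|u_c\|_{L^\infty(H^1)}+\|\partial_tu_c\|_{L^\infty(L^2)}\le C\delta_c^{\,N-5/2-a-4\varepsilon}.$$

For small $\varepsilon$ the right side is summable. So $f=\Box u\in L^1(0,T;L^2)$, and $u$ and $u+w$ belong to $C([0,T];H^1)\cap C^1([0,T];L^2)$. Their common initial data are $u_0=\eta(y/y_0)(1+y)$ and $v_0=0$.

Finally, a time section of $\operatorname{supp}g_c$ has area $O(\delta^{2N-1})$. The integrals of $U^{p+1}$ and $(U+h)^{p+1}$ over it are $O(\delta^{2N-3-2a})$, which tends to $0$. Thus, for both functions, $\int_\Gamma B(\cdot)$ is continuous at $t=0$ and the boundary nonlinearity is integrable. The weak formulation and the energy identity follow by integrating by parts on $t\ge t_0$ and letting $t_0\downarrow0$. ∎

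**Problem.** All the examples above use a force, and we do not know whether uniqueness can fail for $f=0$. Nor have we shown that the exponent in Theorem 4 is optimal. When $N=3$ and $\Omega$ is a ball, is the solution unique for $1<p<5$?
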